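\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\MB}{\mathcal M^B}
\newcommand{\Mreg}{\mathcal M^B_{\rm reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf Feasibility without Transversality:\\ A Global Error Bound and Analytic Solutions for Periodic Fields\\[3pt] under Curved Pointwise Constraints and Linear PDE Constraints}

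\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We study periodic fields that take values in a compact algebraic manifold $N$, solve a homogeneous linear PDE with constant coefficients and constant rank, and have a prescribed mean. The transversality used in Riemannian optimization in Hilbert spaces can fail at every point of this feasible set, as it does for divergence-free unit fields. We replace it by a finite-dimensional condition on the position and curvature of $N$ relative to the mean and the kernels of the symbol. Under this condition we prove a global error bound: every continuous solution of the linear constraints that stays within $\eta\in(0,1]$ of $N$ is uniformly within $C\sqrt\eta$ of an exactly feasible, real-analytic field. The constant involves no derivatives of the field, and the exponent cannot be improved in general. For trigonometric polynomials we also bound the derivatives of the correction, with constants independent of the degree. It follows that every homotopy class contains an analytic feasible field, and that analytic fields at which a tangent projection and a retraction exist are dense among continuous and among smooth feasible fields. For coercive first-order energies of quadratic growth, solving relaxed spectral problems and restoring feasibility gives a minimizing sequence among $C^{1,\alpha}$ feasible fields. The condition holds for unit fields whenever the kernels have dimension at least two and together span the ambient space, and for divergence-free orthonormal $p$-frames in dimension $n\ge p+2$, provided that the mean is interior to the convex hull of $N$.

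\medskip
\noindent\textbf{Keywords:} manifold constraints, error bounds, constant-rank operators, convex integration, $h$-principle, divergence-free unit fields

\medskip
\noindent\textbf{AMS subject classifications:} 90C48, 35A01, 58D15, 49J45, 65K10.

\section{Introduction}

\subsection{Model}

Let $\TT^n=\R^n/2\pi\mathbb Z^n$ and $\mathcal E=H^{s_0}(\TT^n;\R^m)$ with $s_0>n/2$. Let $F:\R^m\to\R^k$ be a polynomial map whose zero set $N$ is nonempty and compact. Let $A=\sum_{|\alpha|=r_0}A_\alpha\partial^\alpha$ have constant real matrix coefficients. We assume that $A$ has \emph{constant rank}, which means that the dimension of
\[
V_\xi:=\ker A(\xi),\qquad A(\xi):=\sum_{|\alpha|=r_0}A_\alpha\xi^\alpha,
\]
is the same for all $\xi\in\R^n\setminus\{0\}$. For $c\in\R^m$, let $\cA_c$ be the set of periodic fields with mean $c$ that solve $Au=0$ in the sense of distributions. We consider
\begin{equation}\label{model}
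\min J(u)\quad\text{s.t.}\quad u\in\MB:=\mathcal M\cap\cA_c,\qquad
\mathcal M:=\{u\in\mathcal E\mid u(x)\in N\text{ for all }x\}.
\end{equation}
This has the form studied by Song, Xue, Yuan and Yue \cite{SXYY1}, with $Bu$ consisting of $Au$ and the mean of $u$. We do not assume that $B|_{\mathcal M}$ is a submersion, or that $\MB$ is nonempty.

Our hypothesis is finite-dimensional. A direction $\xi\neq0$ is \emph{noncharacteristic at} $y\in\R^m$ if $F'(y)V_\xi=\R^k$. For such $\xi$, let $\mathcal C_{y,\xi}\subset\R^k$ be the convex cone generated by
\[
\{F''(y)[w,w]\mid w\in V_\xi\cap\ker F'(y)\}.
\]
Let $\Omega$ be the set of $z\in\R^m$ with the following property: at every $y\in N$ there is a noncharacteristic $\xi$ such that $F'(y)(y-z)$ is an interior point of $\mathcal C_{y,\xi}$.

\begin{assumption}[Curvature condition]\label{ass}
The mean $c$ belongs to $\Omega$.
\end{assumption}

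Geometrically, some slice $N\cap(y+V_\xi)$ through each point $y$ bends in a full-dimensional set of normal directions, and this set surrounds the direction towards $c$. The assumption implies that $F'$ is onto along $N$, so that $N$ is a manifold.

\subsection{Applications}\label{sec:app}

The first example is the unit-length constraint $F(y)=(|y|^2-1)/2$. Suppose that $\dim V_\xi\ge2$ and that the spaces $V_\xi$ together span $\R^m$. Every unit vector $y$ then has a noncharacteristic direction, and $\mathcal C_{y,\xi}=[0,\infty)$. Since $F'(y)(y-z)=1-y\cdot z$, the set $\Omega$ is the open unit ball. This covers $A=\operatorname{div}$ for $n\ge3$, and the equation $|\nabla^l\varphi|=1$ for maps $\varphi$ with at least two components. Divergence-free unit fields in three dimensions describe splay-free nematics, magnetizations without volume charges, and spherically polarized Alfv\'en waves.

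The second example is the orthogonality constraint $F(Y)=(Y^\top Y-\Id)/2$ for $Y\in\R^{n\times p}$, with values in the symmetric matrices. Let $A$ be the divergence of each column, and let $p\le n-2$. Given $Y\in N$, choose orthonormal vectors $\xi,e$ orthogonal to its columns. The matrices $YS$ with $S$ symmetric lie in $V_\xi$, so $\xi$ is noncharacteristic. The matrices $ea^\top$ with $a\in\R^p$ show that $\mathcal C_{Y,\xi}$ is the positive semidefinite cone. Thus $\Omega$ contains every matrix of operator norm less than one.

Some curvature condition is needed. For the scalar eikonal constraint, where $u=c+\nabla\varphi$ and $|u|=1$, noncharacteristic directions exist but $\dim V_\xi=1$. If $|c|<1$, no continuous field is feasible, because $u=c$ at a maximum of $\varphi$.

\subsection{Related Works}

The theory in \cite{SXYY1} provides projections, retractions and convergent feasible methods when the two constraints are transversal. Its companion \cite{SXYY2} verifies this for inextensible rods, where $B$ has finite rank. Error bounds, which estimate the distance to a feasible set by the constraint violation, are a standard substitute for transversality. We refer to \cite{Hoffman,LuoPang} for linear and analytic systems in finite dimensions.

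The combination of a pointwise constraint and a linear PDE is Tartar's framework \cite{Tartar,FM}. Convex integration, which originates with Nash \cite{Nash54}, constructs solutions of low regularity in it; see, for example, \cite{MS}. For underdetermined systems of order $r$, Gromov \cite[\S2.4]{Gromov} and Spring \cite{Spring83} obtain $C^r$ solutions, which correspond here to continuous fields. Higher regularity for special systems is studied in \cite{Spring91}. A second line of work, from Nash \cite{Nash56} to Gromov \cite[\S2.3]{Gromov}, produces smooth solutions when the linearized equation is inverted by a differential operator. Gromov also proves that generic underdetermined \emph{linear} operators have such inverses \cite[\S2.3.8]{Gromov}. This statement does not apply directly to a fixed nonlinear equation, since the coefficients of the linearization are constrained by the equation.

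The closest recent result is due to Sz\'ekelyhidi and Ziener \cite{SZ}. Using a form of $h$-principle and a Nash--Moser iteration, they construct divergence-free unit fields tangent to the boundary of any smoothly bounded domain in $\R^3$, of class $C^1$ away from finitely many boundary points. We do not treat boundaries. Our results instead concern general operators, targets of any codimension, analytic solutions, and quantitative approximation of a given field in the uniform norm.

In plasma physics, divergence-free fields of nearly constant length are computed in \cite{SM,HVSD}. The computations in \cite{SM,TV} show a tendency to form discontinuities, while Mallet \cite{Mallet} gives three-dimensional examples in closed form.

\subsection{Motivation}

The purpose of \cite{SXYY1} is to optimize with exactly feasible fields, using estimates that survive mesh refinement. When $B$ is a differential operator, its basic hypothesis can fail everywhere. Proposition~\ref{prop:fail} shows this for divergence-free unit fields and every $s_0>n/2$. Three questions then come before any convergence analysis. Do smooth feasible fields exist? Is a nearly feasible discrete field close to a feasible one, uniformly in the resolution? At which feasible fields can one move along every tangent direction? We address these questions under Assumption~\ref{ass}.

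\subsection{Roadmap}

Write $\res(v):=\sup_x\dist(v(x),N)$. Our main result, Theorem~\ref{thm:main}, is the following. Let Assumption~\ref{ass} hold, and fix $K\in\mathbb N$ and $\gamma>0$. If $v\in\cA_c$ is a trigonometric polynomial of degree at most $\Lambda$, and $\res(v)\le\delta^2$ with $\delta$ below a fixed threshold, then there is a real-analytic $u\in\MB$ such that
\[
\|u-v\|_{C^l}\le C\delta\,(\Lambda\delta^{-\gamma})^l,\qquad 0\le l\le K.
\]
Neither $C$ nor the threshold depends on $\Lambda$. Moreover, the linearized constraint at $u$ is solved by a differential operator, which gives a projection and a retraction at $u$.

The proof has three parts. First, we show that the linearized constraint has a differential right inverse outside an algebraic set of feasible jets of codimension greater than $n$. Second, we add oscillations of amplitude $\delta$ which reduce the violation to any prescribed power of $\delta$. Third, a small random perturbation keeps the jets away from the exceptional set by a power of $\delta$ that is \emph{independent of the prescribed one}. Newton's method then converges to an exact solution.

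The oscillations follow Nash \cite{Nash54}, and the Newton iteration follows the analytic scheme of Zehnder \cite{Zehnder}. The avoidance argument is a form of quantitative transversality \cite{YC}. The first part develops Gromov's algebraic method for the linearizations of a fixed equation; for $n=1$ it is related to Sontag's theorem on nonsingular controls \cite{Sontag}.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:geo} constructs the right inverse, the retraction and the projection. Section~\ref{sec:restore} reduces the constraint violation. Section~\ref{sec:theory} proves the error bound and its consequences, and Section~\ref{sec:alg} applies it to a spectral scheme.

\subsection{Remark}

All results are for periodic fields, constant coefficients and algebraic targets. We do not claim that $\MB$ is a Hilbert submanifold, or that analytic fields are dense in the $H^1$ or $H^{s_0}$ norm. The constants are not explicit, and we make no claim about computational cost.

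\section{Preliminaries}\label{sec:pre}

Assumption~\ref{ass} is in force from now on. We write $\|\cdot\|_l$ for the $C^l$ norm.

\medskip\noindent\textbf{Consequences of the assumption.}
If $g$ is interior to $\mathcal C_{y,\xi}$, then there are finitely many $\tau_l\in V_\xi\cap\ker F'(y)$ and $\lambda_l>0$ such that
\begin{equation}\label{cone}
g=\sum_l\lambda_l^2F''(y)[\tau_l,\tau_l],\qquad \operatorname{span}_l F''(y)[\tau_l,\tau_l]=\R^k.
\end{equation}
Indeed, choose $k$ independent generators and subtract a small multiple of their sum from $g$. Conversely, \eqref{cone} implies that $g$ is interior. The space $V_\xi\cap\ker F'(y)$ varies smoothly while $\xi$ is noncharacteristic. Hence \eqref{cone} persists for nearby $(y,\xi,g)$, with $\tau_l$ and $\lambda_l$ depending smoothly on these data. In particular, $\Omega$ is open and $\xi$ can be chosen in $\mathbb Z^n$.

The spaces $V_\xi$ span $\R^m$. Otherwise, take $e\neq0$ orthogonal to all of them and maximize $e\cdot y$ on $N$. At the maximizer $e$ is normal to $N$, so no direction is noncharacteristic.

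\medskip\noindent\textbf{Potentials.}
We use the construction of Rai\c{t}\u{a} \cite{Raita}. Let $\Pi(\xi)$ be the orthogonal projection onto $V_\xi$, and let $\mu_i(\xi)$ be the nonzero eigenvalues of $A(\xi)^\top A(\xi)$, with multiplicity. By constant rank, their elementary symmetric functions are polynomials in $\xi$. Therefore
\[
\cP(\xi):=|\xi|^2\prod_i\bigl(\mu_i(\xi)\Id-A(\xi)^\top A(\xi)\bigr)=\varpi(\xi)\Pi(\xi),\qquad \varpi(\xi)>0\ \text{ for }\xi\ne0,
\]
is a homogeneous matrix polynomial of some degree $r\ge2$. By Fourier series, the smooth elements of $\cA_0$ are exactly the fields $\cP(\partial)a$ with $a$ smooth and periodic.

\medskip\noindent\textbf{Jets.}
Let $j^lu=(\partial^\alpha u)_{|\alpha|\le l}$, and let $\cJ_l$ be the vector space of $l$-jets at $0$ of fields $\cP(\partial)a$ with $a$ polynomial. Since the $V_\xi$ span $\R^m$, constants have this form. Thus $j^lv(x)\in\cJ_l$ for every smooth $v\in\cA_c$. Define the polynomial map $\Phi_l$ on $\cJ_l$ by $\Phi_l(j^lu)=j^l(F(u))$, and put
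\[
d_l:=\dim\cJ_l-k\tbinom{n+l}{n}.
\]

\begin{lemma}\label{lem:jets}
Let $\zeta\in\cJ_l$ have its value $y$ sufficiently close to $N$. Then $\Phi_l'(\zeta)$ is onto. For $s\le l$, the projection $\pi:\cJ_l\to\cJ_s$ maps $\ker\Phi_l'(\zeta)$ onto $\ker\Phi_s'(\pi\zeta)$, which has dimension $d_s$.
\end{lemma}

\begin{proof}
Some $k\times k$ minor of $F'(y)\cP(\xi)$ is a nonzero homogeneous polynomial in $\xi$. The associated differential operator is onto between the corresponding spaces of homogeneous polynomials, since its transpose is multiplication by that minor. By Cramer's rule, $F'(y)\cP(\partial)$ maps homogeneous polynomials of degree $j+r$ onto those of degree $j$. Hence $\Phi_l'(\zeta)$ is block triangular with respect to degree, with surjective diagonal blocks. Both assertions follow.
\end{proof}

\noindent\textbf{Rescaling and smoothing.}
For an integer $\Lambda\ge1$, the field $v(\cdot/\Lambda)$ has period $2\pi\Lambda$. We use the same notation for fields of any such period. A field has \emph{degree at most} $\lambda$ if its frequencies satisfy $|\xi|\le\lambda$. It then obeys Bernstein's inequality
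\[
|\partial^\alpha v(z)|\le\lambda^{|\alpha|}e^{\lambda|\operatorname{Im}z|}\|v\|_0,\qquad z\in\C^n.
\]
Fix a real Schwartz kernel $\varphi$ whose Fourier transform is supported in the unit ball and equals one near zero. Let $S_\lambda$ be convolution with $\varphi_\lambda=\lambda^n\varphi(\lambda\,\cdot)$. Then $S_\lambda$ preserves $\cA_c$, the field $S_\lambda v$ has degree at most $\lambda$, and
\begin{equation}\label{smooth}
\|v-S_\lambda v\|_j\le C_{j,l}\lambda^{-l}\|v\|_{j+l}.
\end{equation}
These estimates do not depend on the period. Near $N$, the quantities $|F(y)|$ and $\dist(y,N)$ are comparable.

\medskip\noindent\textbf{Real algebraic sets.}
Let $Z$ be the nonempty zero set of a real polynomial $\Delta$, and fix a ball. The part of $Z$ in the ball can be covered by $C\rho^{-\dim Z}$ balls of radius $\rho$, for $0<\rho\le1$ \cite[Ch.~5]{YC}. \L ojasiewicz's inequality states that $|\Delta|\ge C^{-1}\dist(\cdot,Z)^{\mu_0}$ on the ball, for some $C,\mu_0\ge1$ \cite[\S2.6]{BCR}.

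\section{Geometry of $\MB$}\label{sec:geo}

\subsection{Failure of Transversality}

\begin{proposition}\label{prop:fail}
Let $N=\mathbb S^{n-1}$, $A=\operatorname{div}$, $n\ge3$ and $s_0>n/2$. Then $\mathrm T_u\mathcal M+\ker B\neq\mathcal E$ at every $u\in\MB$.
\end{proposition}

\begin{proof}
Otherwise $w\mapsto u\cdot w$ maps $\ker B$ onto $H^{s_0}(\TT^n)$. Surjectivity is an open condition. It therefore also holds for a nearby smooth field $\tilde u$, which we choose so that $\tilde u(0)$ is parallel to some $\xi\in\mathbb Z^n\setminus\{0\}$. Let $\Pi$ be the $L^2$ projection onto $\cA_0$. By duality, $\|h\|_{H^{-s_0}}\le C\|\Pi(h\tilde u)\|_{H^{-s_0}}$ for all smooth $h$. Take $h=\chi(x)e^{ij\xi\cdot x}$, multiply by $|j\xi|^{s_0}$, and let $j\to\infty$. This gives $\|\chi\|_{L^2}\le C\|\chi\Pi(\xi)\tilde u\|_{L^2}$. Since $\Pi(\xi)\tilde u(0)=0$, the inequality fails when $\chi$ concentrates at $0$.
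\end{proof}

\subsection{A Differential Right Inverse}

Let $\cO=\bigcup_l\R[\cJ_l]$ be the ring of polynomials in the jets of $u$, with total derivatives $D=(D_1,\dots,D_n)$. Let $\mathfrak s$ be the ideal generated by the components of all $D^\alpha F(u)$. The linearized constraint, acting on potentials, is
\[
L:=F'(u)\cP(D).
\]
Let $I$ be the set of $f\in\cO$ for which there is an $m\times k$ matrix differential operator $Q$, with coefficients in $\cO$, such that
\begin{equation}\label{ideal}
L\circ Q\equiv f\,\Id\pmod{\mathfrak s}.
\end{equation}
Write $Q=\sum D^\alpha\circ Q_\alpha$, and move all coefficients in \eqref{ideal} to the right of the derivatives. Then \eqref{ideal} is a linear system in $(Q_\alpha,f)$ which contains no derivatives of these unknowns. Consequently $I$ is an ideal containing $\mathfrak s$, and denominators in such a relation can always be cleared.

\begin{theorem}[Generic invertibility]\label{thm:alg}
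There is $s\in\mathbb N$ such that the real zero set $Z\subset\cJ_s$ of $I\cap\R[\cJ_s]$ is empty or has dimension at most $d_s-n-1$.
\end{theorem}

\begin{proof}
We first introduce coordinates on the feasible jets. Step 1 shows that the ideal is nonzero there. Steps 2 and 3 show that its zero set cannot have bounded codimension.

\smallskip\noindent\emph{Step 0: coordinates.}
Fix $y_0\in N$ and a direction $\xi$ given by Assumption~\ref{ass}. After a linear change of the independent variables, $\xi=e_1$. Write $t=x_1$, and call $\alpha_1$ the \emph{$t$-order} of a multi-index $\alpha$. Split the potential as $a=(a^1,a^2)\in\C^k\times\C^{m-k}$ so that the first block $\mathsf M(u)$ of $F'(u)\cP(\xi)$ is invertible at $u=y_0$.

For $z\in\C^{m-k}$, let $w_z(u)$ be the unique vector of the form $\cP(\xi)(\,\cdot\,,z)$ in $\ker F'(u)$. By \eqref{cone}, there are $z_1,\dots,z_k$ such that, at $u=y_0$,
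\begin{equation}\label{basis}
F''(u)[w_{z_i},w_{z_i}],\quad 1\le i\le k,\quad\text{is a basis of }\C^k.
\end{equation}
Choose a polynomial $h(u)$ with $h(y_0)\ne0$ such that $\mathsf M$ is invertible and \eqref{basis} holds at every $u\in\C^m$ with $h(u)\neq0$.

Let $\widetilde\cO$ be the complex polynomial ring in the derivatives $a_\alpha$ with $|\alpha|\ge r$. It contains $\cO$ through $u=\cP(D)a$. Let $\cS_l$ be the set of complex jets $(a_\alpha)_{r\le|\alpha|\le l+r}$ with $\Phi_l=0$ and $h\ne0$. We call the components of all $a^2_\alpha$, and of the $a^1_\alpha$ with $\alpha_1<r$, the \emph{free coordinates}.

On $\cS_0$, the implicit function theorem gives $a^1_{re_1}=G$ locally, where $G$ is holomorphic in the free coordinates of order $r$. Denoting differentiation in $a^2_{re_1}$ by a dot, we have
\begin{equation}\label{Gzz}
\ddot G[z,z]=-\mathsf M^{-1}F''(u)[w_z,w_z].
\end{equation}
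For $\beta\ne0$, the equation $D^\beta F=0$ is linear in $a^1_{\beta+re_1}$, with coefficient $\mathsf M$. Recursively, it expresses this variable through $\cS_0$ and free coordinates of no larger order and no larger $t$-order. Thus $\cS_0$ is smooth, $\cS_l$ is the product of $\cS_0$ with a vector space, and the free coordinates are local coordinates on it.

The ring $(\widetilde\cO/\mathfrak s\widetilde\cO)[1/h]$ is the union of the coordinate rings of the $\cS_l$. It is a finite product of domains, one for each connected component of $\cS_0$. Let $R$ be one of these domains, and restrict each $\cS_l$ accordingly. Put
\[
I_R:=\{f\in R\mid L\circ Q=f\,\Id\text{ for some operator }Q\text{ with coefficients in }R\}.
\]
Let $Z_l\subset\cS_l$ be the common zero set of the elements of $I_R$ defined on $\cS_l$. We claim that $Z_l$ is empty or has codimension greater than $n$ for large $l$.

\smallskip\noindent\emph{Step 1: $I_R\neq0$.}
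Suppose otherwise. Let $\mathbb K$ be the fraction field of $R$, and let $\mathbb D$ be the ring of differential operators over $\mathbb K$. Then $L$ has no right inverse over $\mathbb D$, so its formal adjoint $L^*$ has no left inverse. Hence there is a $\mathbb K$-linear functional $\lambda$ on $\mathbb D^{1\times k}$ which vanishes on $\mathbb D^{1\times m}L^*$ but not on all the basis rows $\mathbf e_i$. Define formal power series over $\mathbb K$ by
\[
\ell_i(x)=\sum_\alpha\lambda(D^\alpha\mathbf e_i)\frac{x^\alpha}{\alpha!},\qquad
a(x)=\sum_{|\alpha|\ge r}a_\alpha\frac{x^\alpha}{\alpha!},\qquad u(x)=\cP(\partial)a(x).
\]
Then $\ell(0)\ne0$, and Leibniz's rule gives
\begin{equation}\label{EL}
\cP(\partial)^\top\bigl(F'(u)^\top\ell\bigr)=0,\qquad \partial_t^rF(u)=0.
\end{equation}
By \eqref{basis}, $\ell(0)\cdot F''(u(0))[w_{z_i},w_{z_i}]\neq0$ for some $i$. Take this $z_i$ as the first basis vector of $\C^{m-k}$, and let $b$ be the first component of $a^2$.

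Keep the first $k+1$ components of the first equation in \eqref{EL}, and all $k$ components of the second. They are affine in $\partial_t^{2r}(a^1,b)$ and $\partial_t^r\ell$. At $x=0$ their coefficient matrix is
\[
\begin{pmatrix}H&T^\top\\T&0\end{pmatrix},
\]
where $T$ and $H$ are the restrictions of $F'\cP(\xi)$ and $\cP(\xi)^\top(\ell\cdot F'')\cP(\xi)$ to the first $k+1$ coordinates. The matrix $T$ has rank $k$, and the form $H$ is nonzero on the line $\ker T$. The coefficient matrix is therefore invertible.

These equations have order $2r$ in $a$ and order $r$ in $\ell$. Let $\mathbb K_0$ be the subfield generated over $\C$ by the jets of the other components of $a^2$. Consider the Taylor coefficients of $\ell$ up to order $l$ and of $(a^1,b)$ up to order $l+r$. Differentiate the equations and use induction on the order, and then on the $t$-order. This shows that all these coefficients are rational functions, over $\mathbb K_0$, of those among them whose $t$-order is less than $r$ for $\ell$ and less than $2r$ for $(a^1,b)$. The latter number $O(l^{n-1})$. On the other hand, the free coordinates $b_\alpha$ with $r\le|\alpha|\le l+r$ are algebraically independent over $\mathbb K_0$, and their number is asymptotic to $l^n/n!$. This is a contradiction.

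\smallskip\noindent\emph{Step 2: a component of bounded codimension is characteristic.}
Suppose that the claim fails. The set $Z_{l+1}$ lies in the cylinder over $Z_l$, so the codimension is nondecreasing and eventually constant. From then on, each top-dimensional component of $Z_{l+1}$ is the cylinder over one of $Z_l$. Hence some irreducible cylinder $Y$ is a component of $Z_l$ for all large $l$. By Step 1 it has positive codimension.

Let $\mathfrak p\supset I_R$ be the prime ideal of $Y$, and let $R_{\mathfrak p}$ be the localization. Let $\mathcal I$ be the set of operators $L\circ Q$, with $Q$ of size $m\times k$ over $R_{\mathfrak p}$. This is a right ideal. It does not contain $\Id$, because clearing denominators would give an element of $I_R\setminus\mathfrak p$.

Let $f\in\mathfrak p$. Since $Y$ is a component of $Z_l$, the Nullstellensatz gives $f^j\Id\in\mathcal I$ for some $j\ge1$. Take $j$ minimal. If $F'(u)\cP(Df)$ had a right inverse $T$ over $R_{\mathfrak p}$, Leibniz's rule would give
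\[
L\circ f^{j-1+r}T=\frac{(j-1+r)!}{(j-1)!}\,f^{j-1}\Id+f^j\circ T_1
\]
for some operator $T_1$. Then $f^{j-1}\Id\in\mathcal I$, which is impossible. (This division across a noncharacteristic hypersurface is also used in \cite[\S2.3.8]{Gromov}.) We conclude that
\begin{equation}\label{char}
\det\bigl(F'(u)\cP(Df)|_{\C^k\times\{0\}}\bigr)=0\quad\text{on }Y.
\end{equation}
At a given jet, $Df$ depends only on the differential of $f$. Thus \eqref{char} also holds for every local holomorphic function $f$ that vanishes on $Y$ near a smooth point.

\smallskip\noindent\emph{Step 3: no such component exists.}
Let $j$ be the largest $t$-order of a free coordinate whose coordinate vector field is not everywhere tangent to the smooth part of $Y$. It exists because $Y$ is a cylinder of positive codimension. Near a generic point, $Y$ is invariant under changes of the free coordinates of $t$-order greater than $j$. We may therefore choose a holomorphic $f$ that vanishes on $Y$, depends only on free coordinates of $t$-order at most $j$, and satisfies $\partial_Xf\ne0$ for some free coordinate $X$ of $t$-order $j$.

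Let $X^+$ be any free coordinate of $t$-order $j+1$ and order greater than $r$. Its coordinate lines are tangent to $Y$, and $u,D_2f,\dots,D_nf$ are constant along them. Equation \eqref{char} is polynomial in $D_1f$, with leading coefficient $\det\mathsf M\ne0$. So $D_1f$ takes finitely many values on each such line in $Y$, and
\begin{equation}\label{const}
\partial_{X^+}D_1f=0\quad\text{on }Y.
\end{equation}

If $j\neq r-1$, then $X^+=D_1X$ is such a coordinate, and $\partial_{X^+}D_1f=\partial_Xf$. For $j\ge r$ this uses the fact that the dependent variables of $t$-order $r$ involve no free coordinate of larger $t$-order. This contradicts \eqref{const}.

If $j=r-1$, let $(f^1_\beta,f^2_\beta)$ be the gradient of $f$ in $a_{(r-1,\beta)}$, where $\beta\in\mathbb N^{n-1}$. Here $|\beta|\ge1$, because all coordinates have order at least $r$. Up to terms of $t$-order less than $r$,
\[
D_1f=\sum_\beta\bigl(f^1_\beta\,D^{(0,\beta)}G+f^2_\beta\,a^2_{(r,\beta)}\bigr).
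\]
Choose $\beta$ of maximal length such that $(f^1_\beta,f^2_\beta)$ is not identically zero on $Y$. Applying \eqref{const} to the components of $a^2_{(r,\beta)}$ gives $f^1_\beta\dot G+f^2_\beta=0$ on $Y$. The directions of $a^2_{re_1}$ are tangent to $Y$, and $f$ does not depend on them. Differentiating along them gives $f^1_\beta\ddot G=0$. By \eqref{basis} and \eqref{Gzz}, $f^1_\beta=0$, and then $f^2_\beta=0$. This contradiction proves the claim.

\smallskip\noindent\emph{Step 4: return to real jets.}
Combine the finitely many components of $\cS_0$ and clear powers of $h$. We obtain finitely many $f\in\widetilde\cO$ satisfying \eqref{ideal} over $\widetilde\cO$, whose common zeros have codimension greater than $n$ in $\cS_l$ for large $l$. The map from jets of $a$ to jets of $u$ is linear and onto. Hence $\widetilde\cO$ is a free $\cO$-module: a basis consists of the monomials in complementary linear coordinates, multiplied by $1$ or $i$. Since \eqref{ideal} is a linear system over $\cO$, the coefficients of each $f$ in this basis belong to $I$.

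The real points of a complex variety have real dimension at most its complex dimension, and preimages under linear surjections have unchanged codimension. The asserted bound therefore holds on $\{h\neq0\}$ for all large $s$. Every jet in $Z$ has its value in $N$, and finitely many of the sets $\{h\ne0\}$ cover $N$.
\end{proof}

Fix $s$ and $Z$ as in the theorem. Let $\Delta$ be the sum of squares of a finite set of generators of $I\cap\R[\cJ_s]$. Then $\Delta\in I$ and $Z=\{\Delta=0\}$. We write $\Delta[v]=\Delta(j^sv)$. By \eqref{ideal}, every smooth $v\in\cA_c$ satisfies
\begin{equation}\label{inverse}
F'(v)\cP(\partial)Q[v]g=\Delta[v]\,g+E[v](F(v),g).
\end{equation}
Here $Q[v]$ is a linear and $E[v]$ a bilinear differential operator, both with coefficients polynomial in the jets of $v$. Dilations of $x$ preserve $\mathfrak s$ and multiply $L$ by a constant. They therefore preserve $I$ and $Z$.

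\begin{definition}
A feasible field $u$ is \emph{regular} if it is real-analytic and $j^su(x)\notin Z$ for all $x$. The set of regular fields is denoted by $\Mreg$.
\end{definition}

\subsection{Retraction and Projection}

Let $\Sigma_\sigma=\{z\in\C^n\mid|\operatorname{Im}z|<\sigma\}$, and consider the iteration
\begin{equation}\label{newton}
v_0=v,\qquad v_{i+1}=v_i-\cP(\partial)Q[v_i]\bigl(F(v_i)/\Delta[v_i]\bigr).
\end{equation}
It preserves $\cA_c$ and takes real fields to real fields. The constants in the next two statements do not depend on the period.

\begin{lemma}\label{lem:newton}
There is $p_0$ with the following property. Let $M\ge2$ and $1/M\le\sigma\le1$. Let $v\in\cA_c$, possibly complex-valued, be holomorphic on $\Sigma_\sigma$ and satisfy there
\[
|j^sv|\le M,\qquad|\Delta[v]|\ge1/M,\qquad|F(v)|\le\eta\le M^{-2p_0}.
\]
Then \eqref{newton} converges uniformly on $\Sigma_{\sigma/2}$ to some $u\in\cA_c$, and on this strip $F(u)=0$, $\Delta[u]\ne0$ and $|u-v|\le M^{p_0}\eta$.
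\end{lemma}

\begin{proof}
Let $\sigma_i=\sigma(1+2^{-i})/2$ and $\eta_i=\sup_{\Sigma_{\sigma_i}}|F(v_i)|$. Suppose that $|j^sv_i|\le2M$ and $|\Delta[v_i]|\ge1/(2M)$ on $\Sigma_{\sigma_i}$. By \eqref{inverse}, $F(v_{i+1})$ is the sum of $-E[v_i](F(v_i),F(v_i)/\Delta[v_i])$ and a Taylor remainder that is at least quadratic in $v_{i+1}-v_i$. Cauchy's estimates give, for a fixed exponent $p$,
\[
\sup_{\Sigma_{\sigma_{i+1}}}|j^s(v_{i+1}-v_i)|\le(2^iM)^p\eta_i,\qquad \eta_{i+1}\le(2^iM)^p\eta_i^2.
\]
Increase $p\ge1$ so that $\Delta$ is $M^p$-Lipschitz on the complex ball of radius $2M$, and put $p_0=2p+1$. The numbers $t_i=(2^{i+1}M)^p\eta_i$ satisfy $t_{i+1}\le t_i^2$ and $t_0\le1/2$. The total change of the $s$-jet is thus at most $2t_0\le M^{p_0}\eta\le M^{-p_0}$. This preserves the two bounds assumed on $v_i$, and the conclusion follows by induction.
\end{proof}

\begin{corollary}\label{cor:newton}
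There is $p_1$ with the following property. Let $M\ge2$, and let $v\in\cA_c$ be real, of degree at most $M$, with $\|v\|_0\le M$ and $\Delta[v]\ge1/M$ on $\R^n$. If $\eta:=\|F(v)\|_0\le M^{-p_1}$, then there is a regular feasible $u$ of the same period with $\|u-v\|_l\le C_lM^{p_1(l+1)}\eta$ for all $l$.
\end{corollary}

\begin{proof}
On $\Sigma_{1/M}$, Bernstein's inequality gives $|F(v)|\le e^{\deg F}\eta$ and bounds $j^{s+1}v$ by a fixed power of $M$. Thus $|\Delta[v]|\ge1/(2M)$ on a strip whose width is a fixed negative power of $M$. Apply Lemma~\ref{lem:newton}, with a fixed power of $M$ in place of $M$, and then Cauchy's estimates.
\end{proof}

For $u\in\Mreg$, let $\mathrm T_u$ be the space of analytic $w\in\cA_0$ with $F'(u)w=0$. As before, $\Pi$ is the $L^2$ projection onto $\cA_0$.

\begin{proposition}\label{prop:retr}
Let $u\in\Mreg$. The operator
\[
P^B_uw:=\Pi w-\cP(\partial)Q[u]\bigl(F'(u)\Pi w/\Delta[u]\bigr)
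\]
projects the analytic fields onto $\mathrm T_u$. For each sufficiently small $\sigma>0$, and all $w\in\mathrm T_u$ with $\sup_{\Sigma_{2\sigma}}|w|$ sufficiently small, iteration \eqref{newton} started at $u+w$ converges to a field $R^B_u(w)\in\Mreg$. This field depends analytically on $w$, and
\[
\sup_{\Sigma_{\sigma/2}}|R^B_u(w)-u-w|\le C_{u,\sigma}\sup_{\Sigma_{2\sigma}}|w|^2.
\]
\end{proposition}

\begin{proof}
The first assertion follows from \eqref{inverse} with $F(u)=0$. For the second, apply Lemma~\ref{lem:newton}, noting that $F(u+w)=O(|w|^2)$. The iterates are holomorphic in complex-valued $w$ and converge uniformly, so their limit is holomorphic in $w$.
\end{proof}

\section{Reducing the Constraint Violation}\label{sec:restore}

We have not yet shown that $\Mreg$ is nonempty. This section constructs starting points for Newton's method.

\subsection{Oscillatory Corrections}

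Fix a compact set $\Omega_0\subset\Omega$, and let
\[
\Gamma:=\{(y,F'(y)(y-z))\mid y\in N,\ z\in\Omega_0\}\subset\R^m\times\R^k.
\]
By Section~\ref{sec:pre}, we can cover $\Gamma$ by open balls $U_1,\dots,U_\nu$ and choose $\xi_i\in\mathbb Z^n$ with the following property. For $(y,g)$ near $\overline U_i$, the direction $\xi_i$ is noncharacteristic and \eqref{cone} holds with smooth $\tau_l$ and $\lambda_l$, indexed by $l=1,2,\dots$. There is also a smooth right inverse $\mathcal R_i(y):\R^k\to V_{\xi_i}$ of $F'(y)$.

Let $U=\bigcup U_i$. Write $U_i=\{\phi_i>0\}$ with $\phi_i$ quadratic, and define on $U$
\[
\chi_i=e^{-1/\phi_i}\Bigl(\sum_je^{-2/\phi_j}\Bigr)^{-1/2},
\]
where each exponential is extended by zero outside its ball. Then $\sum\chi_i^2=1$.

Choose a compact neighborhood $U'\subset U$ of $\Gamma$. By Taylor's formula, there is $\kappa\in(0,1]$ such that, for small $\delta$ and all $z\in\Omega_0$,
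\begin{equation}\label{shrink}
\dist(y,N)\le\kappa\delta^2,\quad|y'-y-\delta^2(z-y)|\le\kappa\delta^2
\quad\Longrightarrow\quad\bigl(y',-\delta^{-2}F(y')\bigr)\in U'.
\end{equation}

An \emph{expression} is a polynomial in $(\eps,\delta)$ whose coefficients are smooth functions of angles $\theta\in\TT^\nu$ and of finitely many derivatives of a pair of fields $(v,g)$ with values in $U$. Let $\mathfrak m$ be the ideal generated by $\eps$ and $\delta$. We evaluate expressions at $\theta_i=\eps^{-i}\xi_i\cdot x$, where $1/\eps$ is a positive integer. On expressions that involve only $\theta_1,\dots,\theta_i$, the operator $\eps^i\partial_x$ acts as
\[
\mathcal D_i=\xi_i\partial_{\theta_i}+\eps\mathcal D_{i-1},\qquad\mathcal D_0=D.
\]
Suppose that $\delta\le\eps\le1$, that $(v,g)$ takes values in a fixed compact subset of $U$, and that sufficiently many of its derivatives are bounded. Then an expression $G\in\mathfrak m^q$ satisfies
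\begin{equation}\label{expr}
\|G\|_l\le C\eps^{q-\nu l},
\end{equation}
where $C$ depends on $G$, $l$ and these bounds, but not on the period.

\begin{lemma}\label{lem:osc}
For every $q$ there are expressions $W$ and $b$ such that, after evaluation, $W=\cP(\partial)b$, and such that
\[
F(v+\delta W)-F(v)-\delta^2g\in\mathfrak m^q.
\]
The field $v$ need not satisfy any differential constraint.
\end{lemma}

\begin{proof}
Put $v_0=v$. We construct $v_i=v_{i-1}+\delta W_i$, involving only $\theta_1,\dots,\theta_i$, with
\begin{equation}\label{step}
F(v_i)-F(v_{i-1})-\delta^2\chi_i^2g\in\mathfrak m^q.
\end{equation}
Summation over $i$ then proves the lemma.

Fix $i$, write $\chi=\chi_i$ and $\theta=\theta_i$, and denote the mean in $\theta$ by $\langle\cdot\rangle$. Let $\cG$ be the algebra of quotients $\phi_i^{-l}G$ over $U_i$, where $l\ge0$ and $G$ is an expression in $\theta_1,\dots,\theta_i$ that is smooth near $\overline U_i\cap U$. The space $\chi\cG$ is stable under $\mathcal D_i$. Its elements extend by zero to expressions over $U$, because $\chi$ vanishes to infinite order on $\partial U_i$.

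For $\omega\in\chi\cG$ with values in $V_{\xi_i}$ and $\langle\omega\rangle=0$, put
\[
W_i=\varpi(\xi_i)^{-1}\cP(\mathcal D_i)\,\partial_\theta^{-r}\omega,
\]
using primitives of mean zero. After evaluation, $W_i$ is $\cP(\partial)$ applied to $\eps^{ir}\varpi(\xi_i)^{-1}\partial_\theta^{-r}\omega$. Also $W_i\in\chi\cG$, $\langle W_i\rangle=0$, and $W_i\equiv\omega$ modulo $\mathfrak m$. Since $F$ is a polynomial,
\[
F(v_{i-1}+\delta W_i)-F(v_{i-1})=\delta F'(v_{i-1})W_i+\delta^2H,
\]
where $H\in\chi^2\cG$ and $H\equiv\frac12F''(v)[\omega,\omega]$ modulo $\mathfrak m$. The left side of \eqref{step} equals $\delta E_1+\delta^2E_2$, with
\[
E_1=F'(v_{i-1})W_i+\delta(H-\langle H\rangle)\in\chi\cG,\qquad E_2=\langle H\rangle-\chi^2g\in\chi^2\cG.
\]
Here $\langle E_1\rangle=0$, and $E_2$ is independent of $\theta$.

Start with $\omega_0=2\chi\sum_l\lambda_l\cos(l\theta)\tau_l$. By \eqref{cone}, $E_1$ and $E_2$ lie in $\mathfrak m$. Suppose that both lie in $\mathfrak m^j$, where $j\ge1$. An increment $\omega'\in\chi\mathfrak m^j\cG$ changes them, modulo $\mathfrak m^{j+1}$, by $F'(v)\omega'$ and $\langle F''(v)[\omega_0,\omega']\rangle$, respectively. Take
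\[
\omega'=-\mathcal R_iE_1+\sum_l\beta_l\cos(l\theta)\tau_l,
\]
where the $\beta_l$ solve
\[
\sum_l\beta_l\lambda_lF''(v)[\tau_l,\tau_l]=\chi^{-1}\bigl(\langle F''(v)[\omega_0,\mathcal R_iE_1]\rangle-E_2\bigr).
\]
The right side belongs to $\chi\mathfrak m^j\cG$ and is independent of $\theta$. By the spanning property in \eqref{cone}, the least-norm solution has the same two properties. Both new errors lie in $\mathfrak m^{j+1}$, and finitely many repetitions give \eqref{step}.
\end{proof}

\subsection{Avoiding the Exceptional Jets}

In this subsection $\Omega_0=\{c\}$. The order of the quantifiers in the next statement is essential: $\mu$ does not depend on $q$.

\begin{proposition}\label{prop:stage}
There is $\mu\ge1$ such that, for all $\gamma\in(0,1]$ and $q\ge1$, the following holds with some $C,\delta_*>0$. Let $0<\delta\le\delta_*$, and let $\Lambda\ge1$ be an integer. Let $v\in\cA_c$ be a field on $\TT^n$ of degree at most $\Lambda$, with $\res(v)\le\kappa\delta^2$. Then there are an integer $\Lambda^+\in[\Lambda,\Lambda\delta^{-\gamma}]$ and a field $v^+\in\cA_c$ of degree at most $\Lambda^+$ such that
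\[
\|v^+-v\|_0\le C\delta,\qquad\res(v^+)\le\delta^q.
\]
If $\Lambda\le1/\delta$, one can also arrange that $\Delta[v^+(\cdot/\Lambda)]\ge\delta^\mu$ everywhere.
\end{proposition}

\begin{proof}
Replace $v$ by $v(\cdot/\Lambda)$. It now has period $2\pi\Lambda$ and degree at most one. Constants may depend on $\gamma$ and $q$, but not on $v$, $\Lambda$ or $\delta$.

\smallskip\noindent\emph{Step 1: a family of corrections.}
Put $\eps=1/\lceil\delta^{-\gamma'}\rceil$ with $\gamma'=\gamma/(2(\nu+1)(s+1))$. For small $\delta$,
\[
\delta\le\eps,\qquad\eps^{-\nu-1}\le\delta^{-\gamma},\qquad\eps^{-\nu(s+1)}\le C\delta^{-1/2}.
\]
Take $W$ from Lemma~\ref{lem:osc} with order at least $(q+1)/\gamma'$. Choose $l\ge s$ so that $j^sW$ involves only $j^lv$ and $j^lg$.

Trigonometric polynomials realize all finite jets. Hence there is a finite-dimensional, translation-invariant space of $2\pi$-periodic trigonometric polynomials in $\cA_0$ whose $l$-jets fill $\cJ_l$. Let $\psi$ be uniformly distributed in its $L^2(\TT^n)$ unit ball, and put
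\[
v_\psi=v+\delta^2(c-v)+\delta^3\psi,\qquad g_\psi=-\delta^{-2}F(v_\psi),\qquad u_\psi=v_\psi+\delta W[v_\psi,g_\psi].
\]
By \eqref{shrink}, $(v_\psi,g_\psi)$ takes values in $U'$. Both fields have bounded degree, so each of their derivatives is bounded. Thus $u_\psi\in\cA_c$, and \eqref{expr} gives
\begin{equation}\label{upsi}
\|u_\psi-v\|_j\le C_j\delta\eps^{-\nu j},\qquad\|F(u_\psi)\|_0\le C\delta^{q+1}.
\end{equation}

\smallskip\noindent\emph{Step 2: the estimate at one point.}
Assume that $Z\neq\emptyset$. We claim that, for every $x$ and $0<\rho\le1$,
\begin{equation}\label{prob}
\mathbb P\bigl(\dist(j^su_\psi(x),Z)\le\rho\bigr)\le C\delta^{-3d_s}\rho^{n+1}.
\end{equation}
The random jet $\zeta=j^lv_\psi(x)$ lies in a ball $\mathbb B\subset\cJ_l$ of radius $C\delta^3$, and has density at most $C\delta^{-3\dim\cJ_l}$. The center $\zeta_0$ corresponds to $\psi=0$. It ranges in a compact set of jets to which Lemma~\ref{lem:jets} applies. We have
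\[
j^su_\psi(x)=\Theta(\zeta):=\pi\zeta+\delta\,\Psi_x\bigl(\zeta,-\delta^{-2}\Phi_l(\zeta)\bigr),
\]
where $\Psi_x$ represents $j^sW$. On the relevant compact set, $\Psi_x$ has Lipschitz constant at most $C\eps^{-\nu s}\le C\delta^{-1/2}$. We will compare only jets with the same value of $\Phi_l$, so the factor $\delta^{-2}$ causes no loss.

Split $\ker\Phi_l'(\zeta_0)=T_1\oplus T_2$ orthogonally, where $T_2$ is its intersection with $\ker\pi$. Let $\pi_1,\pi_2$ be the orthogonal projections onto these spaces. By Lemma~\ref{lem:jets} and compactness, $\dim T_1=d_s$, the map $\pi|_{T_1}$ is uniformly bounded below, and
\[
\zeta\mapsto(\pi_1\zeta,\pi_2\zeta,\Phi_l(\zeta))
\]
is a uniformly bi-Lipschitz coordinate system on $\mathbb B$.

Suppose that $\zeta,\zeta'\in\mathbb B$ have the same last two coordinates. Then $|\Phi_l'(\zeta_0)(\zeta-\zeta')|\le C\delta^3|\zeta-\zeta'|$, so $\zeta-\zeta'$ is within $C\delta^3|\zeta-\zeta'|$ of $T_1$. For small $\delta$, it follows that
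\[
|\Theta(\zeta)-\Theta(\zeta')|\ge|\pi(\zeta-\zeta')|-C\delta^{1/2}|\zeta-\zeta'|\ge C^{-1}|\zeta-\zeta'|.
\]
By Theorem~\ref{thm:alg}, a bounded part of the $\rho$-neighborhood of $Z$ is covered by $C\rho^{-(d_s-n-1)}$ balls of radius $2\rho$. For fixed values of the last two coordinates, each of these balls has a preimage of diameter at most $C\rho$. The first coordinate is therefore confined to a set of $d_s$-dimensional measure at most $C\rho^{n+1}$. The last two coordinates range over a set of measure at most $C\delta^{3(\dim\cJ_l-d_s)}$. Fubini's theorem and the density bound prove \eqref{prob}. Notice that $\dim\cJ_l$ has cancelled from the exponent.

\smallskip\noindent\emph{Step 3: the estimate at all points.}
Suppose that $\Lambda\le1/\delta$, and take $\rho=\delta^{3d_s+n+1}$. By \eqref{upsi}, $j^su_\psi$ is $C$-Lipschitz in $x$. Choose a $\rho/(2C)$-net of the torus with $O((\Lambda/\rho)^n)$ points. The probability that the event in \eqref{prob} occurs at some point of the net is at most
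\[
C\Lambda^n\delta^{-3d_s}\rho\le C\delta<1.
\]
Hence some $\psi$ satisfies $\dist(j^su_\psi(x),Z)\ge\rho/2$ for every $x$. If $\Lambda>1/\delta$ or $Z=\emptyset$, take $\psi=0$.

\smallskip\noindent\emph{Step 4: truncation.}
Put $v^+=S_\lambda u_\psi$ with $\lambda=\eps^{-\nu-1}$. By \eqref{smooth} and \eqref{upsi}, $\|v^+-u_\psi\|_s\le C_j\eps^{j-\nu s}$ for every $j$. Taking $j$ large gives the bounds on $v^+-v$ and $\res(v^+)$. In the situation of Step 3, it also gives $\dist(j^sv^+,Z)\ge\rho/4$.

For small $\delta$, the jets $j^sv^+$ lie in a ball that is independent of $q$ and $\gamma$. \L ojasiewicz's inequality on this ball gives $\Delta[v^+]\ge\delta^\mu$ with $\mu=\mu_0(3d_s+n+1)+1$. If $Z$ is empty, $\Delta$ is bounded below on the ball and $\mu=1$ suffices. Undoing the rescaling gives the result with $\Lambda^+=\Lambda\lambda$.
\end{proof}

\section{Foundations of Optimization Theory}\label{sec:theory}

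\subsection{The Error Bound}

\begin{theorem}[Error bound uniform in the resolution]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $K\in\mathbb N$ and $\gamma>0$. There are $C,\delta_*>0$, depending only on $A,F,c,K,\gamma$, with the following property. Let $\Lambda\ge1$ be an integer and $0<\delta\le\delta_*$. For every $v\in\cA_c$ of degree at most $\Lambda$ with $\res(v)\le\delta^2$, there is $u\in\Mreg$ such that
\begin{equation}\label{main}
\|u-v\|_l\le C\delta\,(\Lambda\delta^{-\gamma})^l,\qquad0\le l\le K.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\gamma\le1/(2K+2)$. Apply Proposition~\ref{prop:stage} repeatedly, with parameters $\gamma/2$ and $q=5+\mu p_1(K+1)$. Start from $v_0=v$, $\Lambda_0=\Lambda$ and $\delta_0=\delta/\sqrt\kappa$, and put
\[
v_{i+1}=v_i^+,\qquad\Lambda_{i+1}=\Lambda_i^+,\qquad\delta_{i+1}=\delta_i^2.
\]
This is possible because $\delta_i^q\le\kappa\delta_{i+1}^2$. Since $\prod_{j\le i}\delta_j\ge\delta_i^2$, we have $\Lambda_{i+1}\le\Lambda\delta_i^{-\gamma}$. Bernstein's inequality gives
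\begin{equation}\label{incr}
\|v_{i+1}-v_i\|_l\le C\Lambda^l\delta_i^{1-\gamma l},\qquad 0\le l\le K.
\end{equation}

We also have $\Lambda_i\delta_i\to0$. Stop at the first $i$ with $\Lambda_i\le1/\delta_i$, and choose $v_{i+1}$ with the additional property in Proposition~\ref{prop:stage}. The field $v_{i+1}(\cdot/\Lambda_i)$ satisfies the hypotheses of Corollary~\ref{cor:newton} with $M=\delta_i^{-\mu}$ and $\eta\le C\delta_i^q$. Regularity is invariant under dilation. We therefore obtain $u\in\Mreg$ with
\[
\|u-v_{i+1}\|_l\le C\Lambda_i^l\delta_i\le C\Lambda^l\delta_i^{1-\gamma l},\qquad 0\le l\le K.
\]
Add this to the estimates \eqref{incr}. As $1-\gamma l\ge1/2$, the sum is bounded by a constant times its first term, whatever the number of stages. This proves \eqref{main}.
\end{proof}

Let $v\in\cA_c$ be merely continuous. Applying the theorem with $K=0$ to $S_\Lambda v$ and letting $\Lambda\to\infty$ gives
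\begin{equation}\label{local}
\inf_{u\in\Mreg}\|u-v\|_0\le C\res(v)^{1/2}\qquad\text{whenever }\res(v)<\delta_*^2.
\end{equation}

\subsection{Existence in Every Homotopy Class}

\begin{theorem}[Analytic $h$-principle]\label{thm:h}
Let Assumption~\ref{ass} hold. Let $f\in\cA_c$ be continuous with values in $\Omega$, and let $\phi:\TT^n\to N$ be continuous. Then $f$ is the weak-$*$ limit in $L^\infty$ of fields in $\Mreg$ that are homotopic to $\phi$ as maps into $N$. In particular, taking $f=c$, every homotopy class contains a regular feasible field.
\end{theorem}

\begin{proof}
By approximation and a diagonal argument, we may take $f$ and $\phi$ smooth. Use Lemma~\ref{lem:osc} with $\Omega_0=f(\TT^n)$ and $q=3$. Let $\eps=\delta$ be the reciprocal of a large integer.

Let $v$ be any smooth field with $\res(v)\le\kappa\delta^2$. Put $\tilde v=v+\delta^2(f-v)$ and $g=-\delta^{-2}F(\tilde v)$. By \eqref{shrink}, $(\tilde v,g)$ takes values in $U'$. Rescale by an integer $\Lambda$ so large that all derivatives of positive order occurring in the lemma are bounded by one. Apply the lemma and undo the rescaling. For small $\delta$, we obtain
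\[
v'=v+\delta^2(f-v)+\cP(\partial)b,\qquad\|v'-v\|_0\le C\delta,\qquad\res(v')\le C\delta^3\le\kappa\delta^2.
\]
The constant is independent of $v$. Moreover, $\|b\|_0\le C\Lambda^{-r}$ can be made arbitrarily small.

Choose $j$ with $(1-\delta^2)^j\|\phi-f\|_0\le\delta^2$, and repeat this construction $j$ times, starting from $\phi$. With sufficiently small potentials, we reach
\[
v_j=f+(1-\delta^2)^j(\phi-f)+\cP(\partial)b_j,\qquad\|b_j\|_0\le\delta.
\]
The field $f+\cP(\partial)b_j$ belongs to $\cA_c$ and stays within $2\delta^2$ of $N$. By \eqref{local}, it is within $C\delta$ of some $u_\delta\in\Mreg$.

Consecutive fields in the chain from $\phi$ to $u_\delta$ are within $C\delta$ of each other and of $N$. Linear interpolation, followed by the nearest-point projection onto $N$, gives a homotopy. Finally, $u_\delta\to f$ in distributions as $\delta\to0$, and the fields $u_\delta$ are uniformly bounded.
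\end{proof}

\begin{corollary}[Global error bound]\label{cor:global}
Under Assumption~\ref{ass} there is $C$ such that every continuous $v\in\cA_c$ satisfies
\[
\inf_{u\in\Mreg}\|u-v\|_0\le C\bigl(\res(v)^{1/2}+\res(v)\bigr).
\]
\end{corollary}

\begin{proof}
If $\res(v)<\delta_*^2$, use \eqref{local}. Otherwise, take any $u\in\Mreg$, which exists by Theorem~\ref{thm:h}. Then $\|u-v\|_0\le\operatorname{diam}N+\res(v)$.
\end{proof}

\subsection{Density of Regular Fields}

For noninteger $\alpha>0$, we write $C^\alpha$ for the H\"older space of order $\alpha$.

\begin{corollary}\label{cor:dense}
Let Assumption~\ref{ass} hold, and let $u\in\cA_c$.
\begin{enumerate}
\item[(1)] If $u$ is continuous with values in $N$, it is a uniform limit of regular fields.
\item[(2)] If $u$ is smooth with values in $N$, it is a $C^\infty$ limit of regular fields.
\item[(3)] If $u\in C^\alpha$ has values in $N$, where $0<\alpha<2$ and $\alpha\ne1$, it is a $C^\beta$ limit of regular fields for every $0\le\beta<\alpha':=\min\{\alpha,(1+\alpha)/2\}$.
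\item[(4)] In the two examples of Section~\ref{sec:app}, let $\mathcal K$ be the closed unit ball of the Euclidean norm and of the operator norm, respectively. If $u$ is measurable with values in $\mathcal K$, it is a weak-$*$ limit of regular fields in any prescribed homotopy class. If $u$ has values in $N$, the convergence is strong in $L^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is \eqref{local} with $\res(v)=0$. For (2), $\res(S_\Lambda u)$ decays faster than every power of $1/\Lambda$. Given $K\ge1$, apply \eqref{main} with $\delta=\Lambda^{-4K}$ and $\gamma=1/(2K)$. The correction is $O(\Lambda^{-K})$ in $C^K$.

For (3), we use the commutator argument of \cite{CET,CDS}. Put $v=S_\Lambda u$ and $w(y)=u(x-y)-v(x)$. Expand $0=F(v(x)+w(y))$ and integrate against $\varphi_\Lambda$. The linear term vanishes, so
\[
F(v(x))=-\tfrac12\int\varphi_\Lambda F''(v(x))[w,w]\,dy+O\Bigl(\int|\varphi_\Lambda||w|^3\,dy\Bigr).
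\]
If $\alpha<1$, this is $O(\Lambda^{-2\alpha})$. If $\alpha>1$, then $w(y)=-\nabla u(x)y+O(|y|^\alpha+\Lambda^{-\alpha})$. The second moments of $\varphi$ vanish, so $F(v)=O(\Lambda^{-1-\alpha})$. In both cases \eqref{main} applies with $\delta=C\Lambda^{-\alpha'}$ and $K=2$. By interpolation, the correction is $O(\Lambda^{\beta-\alpha'(1-\gamma\beta)})$ in $C^\beta$, and this tends to zero if $\gamma$ is small. Also $S_\Lambda u\to u$ in $C^\beta$.

For (4), mollify $u$ with a nonnegative kernel and move it slightly towards $c$. The result lies in $\cA_c$ and has values in the interior of $\mathcal K$, which is contained in $\Omega$. Apply Theorem~\ref{thm:h} and a diagonal argument. The Euclidean norm is constant on $N$, so weak convergence to a field with values in $N$ is strong in $L^2$.
\end{proof}

In particular, every measurable divergence-free unit field on $\TT^3$ is an $L^2$ limit of real-analytic ones with the same mean. The case $|c|=1$ is trivial, since the field is then constant. Thus the discontinuities of such a field can always be removed by an arbitrarily small change in $L^2$ that respects both constraints.

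\subsection{Sharpness of the Exponent}

\begin{proposition}\label{prop:sharp}
For $n=3$, $N=\mathbb S^2$, $A=\operatorname{div}$ and $c=0$, the exponent $1/2$ in \eqref{local} cannot be increased. This remains true if all measurable feasible fields are allowed.
\end{proposition}

\begin{proof}
Choose a smooth unit field $u_0(x_3)$ of mean zero, with vanishing third component, that equals $e_1$ for $0\le x_3\le1$. Let $0\le\chi\le1$ be a nonzero smooth function supported in $(0,1)$. For an integer $\lambda\ge\delta^{-4}$, put
\[
v=u_0+\delta\chi(x_3)\sin(\lambda x_1)e_2.
\]
Then $v\in\cA_0$ and $\res(v)\le\delta^2$. Suppose that $u$ is feasible and $\|u-v\|_{L^\infty}\le\eta\delta$, with $\eta\le1$. For $0<x_3<1$ and small $\delta$, the unit-length constraint gives
\[
u\cdot e_1=1-\tfrac12\delta^2\chi^2\sin^2(\lambda x_1)+O(\eta\delta^2+\delta^4).
\]
Test $\operatorname{div}u=0$ with $\chi(x_3)\sin(2\lambda x_1)/(2\lambda)$. This yields
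\[
\frac{\delta^2}8\int_{\TT^3}\chi^3\,dx=O(\eta\delta^2+\delta^4+\lambda^{-1}).
\]
Hence $\eta$ is bounded below as $\delta\to0$.
\end{proof}

\section{Foundations of Algorithmic Design: A Feasible Spectral Scheme}\label{sec:alg}

\subsection{Algorithm Design}

Let $J(u)=\int_{\TT^n}\mathcal L(x,u,\nabla u)\,dx$, with $\mathcal L$ of class $C^1$. Assume that, for some $c_0,C_0>0$ and all $y$ in a neighborhood of $N$,
\begin{equation}\label{energy}
\mathcal L(x,y,G)\ge c_0|G|^2-C_0,\qquad|\nabla_{y,G}\mathcal L(x,y,G)|\le C_0(1+|G|^2).
\end{equation}
The Dirichlet energy is an example. Fix $\tau>2$ and $\gamma>0$ such that $\vartheta:=(1-\gamma)\tau/2-1>0$. For each large integer $\Lambda$, perform the following two steps.
\begin{enumerate}
\item \textbf{Discrete problem.} Let $v_\Lambda$ minimize $J$ among the fields $v\in\cA_c$ of degree at most $\Lambda$ with $\res(v)\le\Lambda^{-\tau}$.
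\item \textbf{Restoration.} Obtain $u_\Lambda\in\Mreg$ from $v_\Lambda$ by Theorem~\ref{thm:main}, with $\delta=\Lambda^{-\tau/2}$ and $K=1$.
\end{enumerate}
The first step is a finite-dimensional global optimization problem. The next theorem shows that its tolerance does not lower the limiting energy.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:scheme}
Let Assumption~\ref{ass} and \eqref{energy} hold, and put $J_*=\inf_{\Mreg}J$. Then $J_*$ is also the infimum of $J$ over feasible $C^{1,\alpha}$ fields for every $\alpha\in(0,1)$, and over $\MB$ whenever $s_0>n/2+1$. The scheme is well defined for large $\Lambda$, and
\[
\|u_\Lambda-v_\Lambda\|_1\le C\Lambda^{-\vartheta},\qquad\lim_{\Lambda\to\infty}J(v_\Lambda)=\lim_{\Lambda\to\infty}J(u_\Lambda)=J_*.
\]
\end{theorem}

\begin{proof}
The number $J_*$ is finite by Theorem~\ref{thm:h} and \eqref{energy}. By Corollary~\ref{cor:dense}(3), every feasible $C^{1,\alpha}$ field is a $C^1$ limit of regular fields. Together with the Sobolev embedding, this proves the first assertion.

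For $u\in\Mreg$, the field $S_\Lambda u$ is admissible in the discrete problem for large $\Lambda$, and $J(S_\Lambda u)\to J(u)$. The admissible set is compact. Hence $v_\Lambda$ exists and $\limsup J(v_\Lambda)\le J_*$. By \eqref{energy}, $\nabla v_\Lambda$ is bounded in $L^2$. Estimate \eqref{main} gives the bound on $u_\Lambda-v_\Lambda$, and therefore
\[
|J(u_\Lambda)-J(v_\Lambda)|\le C\bigl(1+\|\nabla v_\Lambda\|_{L^2}^2\bigr)\|u_\Lambda-v_\Lambda\|_1\le C\Lambda^{-\vartheta}.
\]
Since $J(u_\Lambda)\ge J_*$, both limits follow.
\end{proof}

\section{Conclusions}

For periodic fields with a compact algebraic target and a constant-rank differential constraint, the finite-dimensional Assumption~\ref{ass} recovers much of what transversality provides. Nearly feasible fields are close to real-analytic feasible fields, with a square-root bound that is independent of the resolution. These fields occur in every homotopy class, are dense among continuous and among smooth feasible fields, and carry a projection and a retraction. Our bounds for the retraction depend on the distance of the jets from the exceptional set. Controlling this distance along a descent sequence, and treating boundary conditions, are not addressed here.

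\end{document}
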